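# Conditioning Governs the Sparsity of Sketches for Low-Rank Tensor Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sketching replaces the low-rank tensor regression problem

$$\min_{\Theta\in\mathcal S}\|A\Theta-b\|_2$$

by the same problem for $(\Phi A,\Phi b)$. Here $\mathcal S$ is a CP or Tucker model with about $k$ parameters. Haupt, Li and Woodruff showed that a matrix $\Phi$ with $\widetilde O(k)$ rows and polylogarithmic column sparsity suffices when all leverage scores of $A$ are at most about $1/k^2$. We remove this assumption. For fixed order, rank and accuracy, $\widetilde O(k)$ rows and $\widetilde O(\kappa^2)$ nonzeros per column suffice for every design of condition number $\kappa$. Well-conditioned problems can therefore be reduced to nearly their intrinsic dimension in nearly input-sparsity time. The dependence $\kappa^2$ is necessary, even if $\Phi$ may depend on $A$.

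The proof shows that low-rank tensors are approximated entrywise by unexpectedly few low-dimensional subspaces. A related approximation yields a general concentration theorem. The expected injective norm of any sum of independent centered random tensors is at most a constant times that of the Gaussian tensor with the same covariance, plus a polylogarithmic multiple of a Frobenius norm bound on the summands.

## 1 Introduction

In tensor regression one is given designs $A_1,\dots,A_n\in\mathbb R^{p_1\times\cdots\times p_D}$ and responses $b_j=\langle A_j,\Theta\rangle+z_j$, where $\Theta$ has low rank and $z_j$ is noise. Let $P=\prod_d p_d$, and let $A\in\mathbb R^{n\times P}$ have the vectorized designs as its rows. The least squares problem and its sketched version are

$$\min_{\Theta\in\mathcal S}\|A\Theta-b\|_2^2\qquad\text{and}\qquad\min_{\Theta\in\mathcal S}\|\Phi A\Theta-\Phi b\|_2^2,\tag{1}$$

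where $\Phi\in\mathbb R^{m\times n}$. Tensors of CP rank $R$ have only $k=R\sum_d p_d$ parameters, so one would like $m\approx k$. One would also like $\Phi$ to have few nonzeros per column, since with $s$ of them the product $\Phi A$ costs $O(s\cdot\mathrm{nnz}(A))$ operations.

Each goal can be met separately. Dense sketches reach $\widetilde O(k)$ rows for every design (Zhang and Kileel, 2023). Sparse subspace embeddings need only logarithmic sparsity (Cohen, 2016; Heidary, 2026), but they have at least $\mathrm{rank}(A)$ rows, which may be $P$. Composing the two passes through a matrix with about $P$ rows and $P$ columns.

Haupt, Li and Woodruff (2017), building on Bourgain, Dirksen and Nelson (2015), met both goals when the largest leverage score $\mu$ of $A$ is at most about $k^{-2}$. Since $\mu\ge\mathrm{rank}(A)/n$, a design of full column rank then needs about $k^2P$ observations. The assumption excludes even $A=I$, which is ordinary tensor decomposition. Enforcing it with a Hadamard transform, as they propose, still requires that many observations and destroys the sparsity of $A$.

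We show that conditioning can replace this assumption. For fixed $D$ and $R$, all costs in (1) are preserved up to a factor $1\pm\varepsilon$ with

$$m=\widetilde O(k/\varepsilon^2),\qquad s=\widetilde O\big((1+\mu\min\{\kappa^2,k^2\})/\varepsilon^2\big)$$

(Theorem 1). The number of rows does not involve $\kappa$. Since $\mu\le1$, every well-conditioned design admits a sketch of polylogarithmic sparsity. Conversely, sparsity $\kappa^2$ is needed up to a logarithm, for $\kappa^2$ ranging almost up to $k$ (Theorem 3).

The main difficulty for $D\ge3$ is that each row of $\Phi A$ is a sparse sum of independent tensors, to which matrix concentration does not apply. For matrices, independent sums are controlled by the Gaussian matrix of the same covariance (Brailovskaya and van Handel, 2024; Tropp, 2026). For tensors there are bounds for series with subgaussian coefficients (Latała, 2006; Bandeira et al., 2024; Aden-Ali, 2025), which do not benefit from the small variance of sparse coefficients. There are also sharp bounds for independent entries (Boedihardjo, 2024; Dai and Wang, 2026; Zhou and Zhu, 2026). Theorem 4 gives a Gaussian comparison for tensors of every order and arbitrary independent summands, with no logarithmic loss in the leading term. To our knowledge no such comparison was known.

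**Notation**. Tensors are identified with their vectorizations, and $D,n\ge2$ throughout. We write $\|\cdot\|_2$ for the Euclidean norm, and $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$, $\|\cdot\|_*$ for the Frobenius, spectral and nuclear norms. The singular values of $A$ are $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$, padded with zeros. The orthogonal projection onto a subspace $E$ is $\mathcal P_E$, and $\Pi^\perp=I-\Pi$ for a projection $\Pi$. For a random variable, $\|Y\|_{L_q}=(\mathbb E|Y|^q)^{1/q}$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants. In Section 5, Appendix D and Lemma 3 these constants may depend on $D$. The notation $\widetilde O$ also hides powers of $\log n$.

## 2 Background

**Definition 1** (Models)**.** The *CP model* $\mathcal S$ consists of the sums of $R$ rank-one tensors, and has $k=R\sum_d p_d$. The *Tucker model* $\mathcal S$ consists of the tensors whose mode-$d$ unfoldings all have rank at most $R$, and has $k=R\sum_d p_d+(2R)^D$. In both cases we put

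$$\mathcal D=\mathcal S-\mathcal S,\qquad\mathcal Y=\{A\Theta:\Theta\in\mathcal D,\ \|A\Theta\|_2=1\}.$$

**Definition 2** (Leverage and Conditioning)**.** Let

$$\mu=\max_j\|\mathcal P_{\mathrm{span}(A)}e_j\|_2^2,\qquad\kappa=1+\frac{\sigma_{k+1}(A)}{\inf\{\|A\Theta\|_2:\Theta\in\mathcal D,\ \|\Theta\|_F=1\}},$$

with $\kappa=\infty$ if the denominator vanishes.

For $A$ of full column rank, $\kappa$ is at most one plus the usual condition number. It can be far smaller, because it ignores the top $k$ singular values and asks for a lower bound only on low-rank tensors.

**Definition 3** (Block SJLT; Kane and Nelson, 2014)**.** Divide the $m$ rows into $s$ blocks of equal size. Independently for each column and each block, put $\pm s^{-1/2}$, with a uniform sign, in a uniform row of the block. All other entries are zero.

This is one of the sparse Johnson–Lindenstrauss transforms (SJLT) considered by Haupt, Li and Woodruff. It is also called SparseStack.

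Besides symmetrization and the contraction principle, we use the following results.

**Fact 1** (Zhang and Kileel, 2023, Theorem 2.6 and Lemma 2.15)**.** Let $f:\mathbb R^q\to\mathbb R^N$ be a polynomial map of degree at most $\ell$, and let $0<\eta<1$. The intersection of $\mathrm{Im}f$ with the unit ball, and the set $\{y/\|y\|_2:0\ne y\in\mathrm{Im}f\}$, each contain an $\eta$-net of log-cardinality $\lesssim q\log(2\ell qN/\eta)$.

**Fact 2** (Talagrand's inequality; Klein and Rio, 2005)**.** Let $S=\sup_f|\sum_j f_j(\xi_j)|$, where the $\xi_j$ are independent. Suppose that $\mathbb Ef_j(\xi_j)=0$, $|f_j|\le\beta$ and $\sum_j\mathbb Ef_j(\xi_j)^2\le v^2$ for all $f$. Then $\|S\|_{L_q}\lesssim\mathbb ES+v\sqrt q+\beta q$ for $q\ge1$.

**Fact 3** (Matrix Bernstein; Tropp, 2015, Theorem 6.1.1)**.** Let $M_j$ be independent centered $d_1\times d_2$ matrices with $\|M_j\|_{\rm op}\le\beta$. If $\sum\mathbb EM_jM_j^\top$ and $\sum\mathbb EM_j^\top M_j$ have spectral norm at most $v^2$, then $\mathbb E\|\sum M_j\|_{\rm op}\lesssim v\sqrt{\log(d_1+d_2)}+\beta\log(d_1+d_2)$.

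**Fact 4** (Majorizing measures; Talagrand, 2014)**.** Let $(G(u))_{u\in T}$ be a centered Gaussian process on a finite set, with distance $\|G(u)-G(v)\|_{L_2}$. There are nested partitions $\mathcal Q_i$ of $T$, with $\mathcal Q_0=\{T\}$ and $|\mathcal Q_i|\le2^{2^i}$, such that

$$\max_u\sum_{i\ge0}2^{i/2}\,\mathrm{diam}\,Q_i(u)\lesssim\mathbb E\max_uG(u).$$

Here $Q_i(u)$ is the cell of $\mathcal Q_i$ containing $u$.

**Fact 5** (Efron–Stein; Boucheron et al., 2005, Theorem 2)**.** Let $f$ be a function of independent variables $\xi_j$, and let $f^{(j)}$ be its value after resampling $\xi_j$. Put $V^+=\sum_j\mathbb E[(f-f^{(j)})_+^2\mid\xi]$. Then $\mathrm{Var}f\le\mathbb EV^+$, and $\|(f-\mathbb Ef)_+\|_{L_q}\lesssim(q\|V^+\|_{L_{q/2}})^{1/2}$ for $q\ge2$.

## 3 Dimensionality Reduction for CP and Tucker Models

Our main sketching result applies to every design. All proofs are in the appendices.

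**Theorem 1.** Let $\mathcal S$ be the CP or Tucker model, let $A$ and $b$ be arbitrary, and let $0<\varepsilon<1$. Let $\Phi$ be a block SJLT with $m\le n$ and

$$m\gtrsim\varepsilon^{-2}k\log^6n,\qquad s\gtrsim\varepsilon^{-2}\Big(1+\mu\min\{(DR)^4\kappa^2,\,k^2\}\Big)\log^7n.$$

Then

$$\mathbb E\sup_{y\in\mathcal Y}\big|\|\Phi y\|_2^2-1\big|\le\varepsilon,\qquad\mathbb E\sup_{\Theta\in\mathcal S,\ A\Theta\ne b}\left|\frac{\|\Phi A\Theta-\Phi b\|_2^2}{\|A\Theta-b\|_2^2}-1\right|\le\varepsilon.\tag{2}$$

For small $\varepsilon$, Markov's inequality shows that with probability $0.9$ every minimizer of the sketched problem is a $(1+O(\varepsilon))$-approximate solution of the original one. If $D$, $R$, $\kappa$ and $1/\varepsilon$ are polylogarithmic, the sketch takes $\widetilde O(\mathrm{nnz}(A)+n)$ time.

The second term of the minimum recovers the CP result of Haupt, Li and Woodruff for the block SJLT and modes of comparable size, without their factor $\log\kappa(A)$. Moreover, $A\mathcal S$ and $\mu$ are unchanged when $A$ is multiplied on the right by a Kronecker product of invertible $p_d\times p_d$ matrices. So $\kappa$ may be minimized over such changes of basis, which the algorithm need not know.

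We do not claim that the powers of $D$, $R$ and $\log n$, or the power of $\varepsilon$ in $s$, are optimal. Also, the numerator of $\kappa$ is not restricted to low-rank tensors, so a restricted isometry property alone does not bound it.

### 3.1 Base Case: Two-Way Tensors

The proof begins with an online procedure for an unknown matrix $H$ and a parameter $\eta>0$. Its state consists of orthogonal projections $\Pi,\Pi'$ and a matrix $M$, all initially zero. Its *error* is

$$\Delta=\Pi^\perp H\,\Pi'^\perp-M.$$

A *violated test* is a matrix $B$ with $\|B\|_F\le1$ and $\langle B,\Delta\rangle\ge\eta$. Given one, the procedure makes the following update.

(U1) Replace $M$ by $M+\eta\,\Pi^\perp B\,\Pi'^\perp$.

(U2) Take a singular value decomposition of $M$, by a fixed rule. For each term $\sigma xx'^\top$ with $\sigma>\eta$, delete it from $M$, add $xx^\top$ to $\Pi$, and add $x'x'^\top$ to $\Pi'$. The pair $(x,x')$ is said to be *pinned*.

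The state is a function of the tests alone.

**Lemma 1.** For every sequence of violated tests, the number of updates plus the number of pinned pairs is at most $6\|H\|_*/\eta$.

Step (U1) is a perceptron or Widrow–Hoff type step, whose usual analysis gives order $\eta^{-2}$ updates (see Cesa-Bianchi, Long and Warmuth, 1996). Step (U2) lowers this to $\eta^{-1}$, because the procedure stops predicting the pinned rows and columns. Fixing a few directions of a low-rank matrix is also reminiscent of Barak, Kothari and Steurer (2017).

### 3.2 Extension to General Tensors

The pinned part of a low-rank matrix is linear in one factor once a few coordinates of the other factor are known. Using this one mode at a time gives a deterministic structure theorem.

**Theorem 2.** Suppose $\kappa<\infty$ and $0<\tau\le1$. There is a family $\mathcal E_\tau$ of subspaces of $\mathbb R^n$, each of dimension at most $4k$, with

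$$\log|\mathcal E_\tau|\lesssim\frac{(DR)^2\kappa}{\tau}\log\frac{nDR\kappa}{\tau},$$

such that every $y\in\mathcal Y$ satisfies $\|y-\mathcal P_Ey\|_\infty\le\tau\sqrt\mu$ for some $E\in\mathcal E_\tau$.

The bound on $|\mathcal E_\tau|$ does not involve the $p_d$. Its exponent in $\tau$ is what matters for sketching. A sparse random matrix acting on a vector with entries of size $\tau$ has tails of order $e^{-1/\tau}$, which just pays for a union bound over $\mathcal E_\tau$. Standard $\ell_\infty$ covering bounds give $\tau^{-2}$ and are too weak for this.

## 4 Necessity of the Condition Number

The dependence on $\kappa$ cannot be improved, already for $D=2$ and $R=1$. In that case $\mathcal D$ is the set of matrices of rank at most two.

**Theorem 3.** There is an absolute constant $c>0$ with the following property. Let $p,t,m$ be positive integers with $2t\le p$ and $m\le cp^2/(t\log^2p)$. There is a design $A$ on $p\times p$ matrices, of full column rank and condition number $\lesssim\sqrt{t\log p}$, such that every $\Phi$ with $m$ rows satisfying

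$$\tfrac12\|A\Theta\|_2^2\le\|\Phi A\Theta\|_2^2\le\tfrac32\|A\Theta\|_2^2\qquad\text{whenever }\mathrm{rank}\,\Theta\le2$$

has a column with at least $ct$ nonzeros.

Here $k=2p$. So with $m=\widetilde O(k)$ rows, an embedding of $\mathcal Y$ requires $s\gtrsim\kappa^2/\log k$, for $\kappa^2$ up to $k/\mathrm{polylog}\,k$. The bound concerns embeddings, and does not address weaker guarantees.

## 5 Sums of Independent Random Tensors

For a tensor $X$ and $u=(u_1,\dots,u_D)$, write $X(u)=\langle X,u_1\circ\cdots\circ u_D\rangle$, where $\circ$ is the outer product. The *injective norm* $\|X\|_{\rm inj}$ is the maximum of $|X(u)|$ over unit vectors $u_d$. Put $p=\sum_dp_d$.

**Theorem 4.** Let $X_1,\dots,X_n$ be independent centered random tensors with $\|X_j\|_F\le\beta$ almost surely. Let $G$ be the centered Gaussian tensor with the same covariance as $\sum_jX_j$. Then

$$\mathbb E\Big\|\sum_jX_j\Big\|_{\rm inj}\le C_D\Big(\mathbb E\|G\|_{\rm inj}+\beta\log^5(np)\Big).$$

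Nothing is assumed about the covariance or about dependence among the entries of a summand, and the exponent $5$ does not depend on $D$. For $D=2$ the theorem of Tropp (2026) is stronger: it has leading constant one and needs only a spectral norm bound on the summands. Its proof uses the trace exponential, which has no counterpart here.

Let $\sigma_*^2$ be the largest variance of $\sum_jX_j(u)$ over unit vectors $u_d$. A net argument gives $\mathbb E\|G\|_{\rm inj}\lesssim\sigma_*\sqrt p$, and hence a Bernstein inequality for tensors:

$$\mathbb E\Big\|\sum_jX_j\Big\|_{\rm inj}\lesssim\sigma_*\sqrt p+\beta\log^5(np).\tag{3}$$

For example, $\Phi A$ is a tensor of order $D+1$, with one independent summand for each nonzero of $\Phi$. Let $\alpha$ be the maximum of $\|A\Theta\|_2$ over unit rank-one tensors. Then $\sigma_*=\alpha/\sqrt m$, and over the same tensors (3) gives

$$\mathbb E\max_\Theta\|\Phi A\Theta\|_2\lesssim\alpha\Big(1+\sqrt{p/m}\Big)+\frac{\max_j\|A_j\|_F}{\sqrt s}\log^5(nmp).$$

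Since $\max_j\|A_j\|_F\le\sigma_1(A)$, a well-conditioned design is stretched by only a constant factor with $m=p$ rows and polylogarithmic sparsity.

## A Proof of Theorem 1

Put $\Lambda=\log n$. The hypotheses imply $D,k,1/\varepsilon\le n$. It suffices to prove (2) with $O(\varepsilon)$ on the right.

**Part 1: Reduce to a finite set.** Let $\mathrm{OPT}=\inf_{\Theta\in\mathcal S}\|A\Theta-b\|_2$. If $\mathrm{OPT}=0$, every normalized residual lies in the closure of $\mathcal Y$, and we set $w=0$.

Otherwise choose $\Theta_0\in\mathcal S$ with $\|A\Theta_0-b\|_2\le2\,\mathrm{OPT}$, and let $w$ be the unit vector along $A\Theta_0-b$. In the identity

$$A\Theta-b=A(\Theta-\Theta_0)+(A\Theta_0-b),$$

the two terms on the right have norms at most $3$ and $2$ times that of the left side.

In either case, both suprema in (2) are at most $25Z$, where

$$Z=\sup_{x,x'\in\mathcal Y\cup\{w\}}|\langle x,(\Phi^\top\Phi-I)x'\rangle|.$$

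The set $A\mathcal D$ is the image of a polynomial map of degree at most $D+1$ in at most $2k$ variables. By Fact 1, $\mathcal Y$ contains an $(\varepsilon/n)$-net $\mathcal N$ with $\log|\mathcal N|\lesssim k\Lambda$. Since $\|\Phi^\top\Phi-I\|_{\rm op}\le n$, replacing $\mathcal Y$ by $\mathcal N$ changes $Z$ by at most $2\varepsilon$.

**Part 2: Decompose into scales.** Let $\Gamma=\min\{(DR)^2\kappa,k\}$, and let $L\ge1$ be the least integer with $\Gamma2^L\ge k$. Then $\Gamma2^L\le2k$ and $L\lesssim\Lambda$.

For $y\in\mathcal N$, set $E_0=\{0\}$ and $E_L=\mathrm{span}(y)$. For $0<i<L$, take $E_i\in\mathcal E_{2^{-i}}$ from Theorem 2. Such $i$ exist only if $\Gamma=(DR)^2\kappa$, and then $\Gamma2^i<k$. Because $\|y\|_\infty\le\sqrt\mu$, we have $\|y-\mathcal P_{E_i}y\|_\infty\le2^{-i}\sqrt\mu$ for all $0\le i\le L$.

Write $y=\sum_{i=1}^Ly_i$ with $y_i=\mathcal P_{E_i}y-\mathcal P_{E_{i-1}}y$. Let $T_i=\{0\}\cup\{y_i/3:y\in\mathcal N\}$ for $i\ge1$, and let $T_0=\{0,w\}$. Each $T_i$ has the following properties:

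- it lies in the Euclidean unit ball;
- its vectors have entries of absolute value at most $a_i$;
- it is covered by $e^{q_i}$ subspaces of dimension at most $8k$.

Here $a_0=q_0=1$, while $a_i=2^{-i}\sqrt\mu$ and $q_i=C\,\Gamma2^i\Lambda$ for $i\ge1$. The $q_i$ increase, and

$$q_i\lesssim k\Lambda,\qquad q_ia_i\lesssim\zeta:=(1+\Gamma\sqrt\mu)\Lambda.\tag{4}$$

**Part 3: Decouple and bound.** The columns of $\Phi$ are independent centered unit vectors. For a uniformly random subset $J\subseteq[n]$,

$$\langle x,(\Phi^\top\Phi-I)x'\rangle=4\,\mathbb E_J\langle\Phi x_J,\Phi x'_{J^c}\rangle.$$

For fixed $J$, the second $\Phi$ may be replaced by an independent copy $\Phi'$. Jensen's inequality then restores the missing columns in both factors. Hence

$$\mathbb EZ\lesssim\varepsilon+\sum_{0\le i\le i'\le L}\mathbb E\sup_{x\in T_i,\,x'\in T_{i'}}|\langle\Phi x,\Phi'x'\rangle|.\tag{5}$$

Let $K_i=\sup_{x\in T_i}\|\Phi x\|_2$. Apply Lemma 2 (Appendix E) with $T=T_i$, with $T'$ the unit ball of $\mathbb R^m$, and with $\ell=m\ge8k$. By (4) and the hypotheses, $\mathbb EK_i\lesssim\sqrt\Lambda$.

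Now condition on $\Phi$. If $K_i>0$, the set $\Phi T_i/K_i$ lies in the unit ball and in $e^{q_i}\le e^{q_{i'}}$ subspaces of dimension at most $8k$. Apply Lemma 2 to $\Phi'$, with $T=T_{i'}$ and $T'=\Phi T_i/K_i$, and then average over $\Phi$. Summing the $O(\Lambda^2)$ terms of (5) gives

$$\mathbb EZ\lesssim\varepsilon+\Lambda^{5/2}\left(\sqrt{\frac{k\Lambda}m}+\frac\zeta{\sqrt s}\right)\lesssim\varepsilon.\qquad\square$$

## B Proof of Theorem 2

Scale $A$ so that the denominator in Definition 2 equals one. Then $\sigma_{k+1}(A)\le\kappa$, and each $y\in\mathcal Y$ equals $A\Theta$ for some $\Theta\in\mathcal D$ with $\|\Theta\|_F\le1$. Fix such a $\Theta$, and put

$$r=2R,\qquad\eta=\frac\tau{6D\kappa},\qquad T=\frac{6\sqrt r}\eta,\qquad\delta=\frac\eta{2\sqrt T}.$$

We construct $E$ by a process whose outcome is determined by a short record.

**Part 1: Separate the modes.** Every mode unfolding of $\Theta$ has rank at most $r$. Let $U_d\in\mathbb R^{p_d\times r}$ consist of an orthonormal basis of the column space of the mode-$d$ unfolding, padded with zero columns. Let $Z_0=\Theta$, and obtain $Z_d$ from $Z_{d-1}$ by applying $U_d^\top$ in mode $d$.

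Write $H_d$ and $W_d$ for the mode-$d$ unfoldings of $Z_{d-1}$ and $Z_d$. Then

$$H_d=U_dW_d,\qquad\|W_d\|_F\le1,\qquad\|H_d\|_*\le\sqrt r.$$

Run one copy of the procedure of Section 3.1 for each $H_d$, with state $(\Pi_d,\Pi_d',M_d)$ and error $\Delta_d$. The tests are chosen in Part 3. By Lemma 1, each copy makes at most $T$ updates and pins at most $T$ pairs.

Whenever copy $d$ pins $(x,x')$, record the nearest points $\bar u$ and $\bar w$ to $U_d^\top x$ and $W_dx'$ in a fixed $\delta$-net of the unit ball of $\mathbb R^r$. Let $\bar U_d=\sum x\bar u^\top$ and $\bar W_d=\sum\bar wx'^\top$, where the sums run over the pairs pinned so far. The pinned vectors on each side are orthonormal, so

$$\|\bar U_d-\Pi_dU_d\|_F\le\eta/2,\qquad\|\bar W_d-W_d\Pi'_d\|_F\le\eta/2.$$

The identity $H_d=\Pi_dH_d+\Pi_d^\perp H_d\Pi'_d+M_d+\Delta_d$ therefore gives

$$H_d=\bar U_dW_d+(\Pi_d^\perp U_d)\bar W_d+M_d+\Delta_d+N_d,\qquad\|N_d\|_F\le\eta.\tag{6}$$

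Let $\mathcal L_d$ be the linear map that applies $\bar U_1,\dots,\bar U_d$ in the first $d$ modes, with $\mathcal L_0$ the identity. Its norm is at most $(1+\eta/2)^D\le2$. Identify unfoldings with tensors, and apply $\mathcal L_{d-1}$ to (6). The first term on the right becomes $\mathcal L_dZ_d$, so the identities telescope to

$$\Theta=\mathcal L_DZ_D+\sum_{d=1}^D\mathcal L_{d-1}\big((\Pi_d^\perp U_d)\bar W_d+M_d+\Delta_d+N_d\big).\tag{7}$$

**Part 2: Define the subspace.** For the Tucker model, let $F_0$ be the range of $\mathcal L_D$, which has dimension at most $r^D$.

For the CP model, $Z_D$ is a tensor of CP rank at most $r$ in the unit ball of $(\mathbb R^r)^{\otimes D}$. By Fact 1, these tensors have an $\eta$-net of log-cardinality $\lesssim D^2r^2\log(Dr/\eta)$. At the start, record a net point $\bar Z$ within $\eta$ of $Z_D$, and let $F_0=\mathrm{span}(\mathcal L_D\bar Z)$.

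In both cases set

$$F=F_0+\mathrm{span}\Big(\sum_d\mathcal L_{d-1}M_d\Big)+\sum_d\big\{\mathcal L_{d-1}(X\bar W_d):X\in\mathbb R^{p_d\times r}\big\}.$$

By (7),

$$\mathrm{dist}\Big(\Theta-\sum_d\mathcal L_{d-1}\Delta_d,\ F\Big)\le2(D+1)\eta.\tag{8}$$

Let $E$ be spanned by $AF$ and the top $\min\{k,\mathrm{rank}A\}$ left singular vectors of $A$. Then $E\subseteq\mathrm{span}(A)$ and $\dim E\le4k$.

**Part 3: Turn a large entry into a violated test.** Put $g_j=A^\top\mathcal P_E^\perp e_j$. Then $g_j\perp F$ and $(y-\mathcal P_Ey)_j=\langle g_j,\Theta\rangle$. The projections onto $E$ and $\mathrm{span}(A)$ commute, so

$$\|g_j\|_2=\|A^\top\mathcal P_E^\perp\mathcal P_{\mathrm{span}(A)}e_j\|_2\le\sigma_{k+1}(A)\sqrt\mu\le\kappa\sqrt\mu.$$

Suppose that $|\langle g_j,\Theta\rangle|>\tau\sqrt\mu=6D\eta\kappa\sqrt\mu$ for some $j$. By (8), there is a $d$ with

$$|\langle\mathcal L_{d-1}^\top g_j,\Delta_d\rangle|\ge2\eta\kappa\sqrt\mu.$$

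Thus $B=\pm\mathcal L_{d-1}^\top g_j/(2\kappa\sqrt\mu)$, with the appropriate sign, is a violated test for copy $d$. Record $(j,d,\pm)$, update that copy, and recompute all the objects above. After at most $DT$ rounds no such $j$ remains, and then $\|y-\mathcal P_Ey\|_\infty\le\tau\sqrt\mu$.

**Part 4: Count the subspaces.** By induction on the rounds, $A$ and the record determine the tests, the states, the matrices $\bar U_d$ and $\bar W_d$, and $E$. The record contains at most $DT$ triples $(j,d,\pm)$, at most $2DT$ points from a net of size $(3/\delta)^r$, and possibly $\bar Z$. The logarithm of the number of records is therefore

$$\lesssim DT\big(\log(nD)+r\log(3/\delta)\big)+D^2r^2\log\frac{Dr}\eta\lesssim\frac{(DR)^2\kappa}\tau\log\frac{nDR\kappa}\tau.\qquad\square$$

## C Proof of Theorem 3

**Part 1: Construct the design.** Choose $2t$ disjoint diagonal blocks of side $\lfloor p/2t\rfloor$ in a $p\times p$ matrix. Let $\mathcal I$ be the set of their positions, so that $|\mathcal I|\ge p^2/(8t)$. Put $N=\lfloor|\mathcal I|/(10\log p)\rfloor$. If $c$ is small enough, the hypothesis gives $N\ge48m(1+\log t)$.

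Give each position in $\mathcal I$ an independent uniform label from $[N]$. With probability at least $0.9$, every label is used $O(\log p)$ times. The probability that some set of $i\le t$ labels appears in fewer than $i$ blocks is at most

$$\sum_{i\ge1}(2tN)^i\,e^{-i|\mathcal I|/(2N)}\le\sum_{i\ge1}p^{-2i}\le\tfrac13.$$

Fix a labelling that avoids both failures. By Hall's theorem, any set of at most $t$ labels can be represented by positions in distinct blocks.

Let $(B\Theta)_l$ be the sum of the entries of $\Theta$ with label $l$, and define

$$A\Theta=\big(B\Theta,\ t^{-1/2}\,\mathrm{vec}\,\Theta\big).$$

The singular values of $A$ lie between $t^{-1/2}$ and $O(\sqrt{\log p})$.

**Part 2: Bound signed sums of columns.** Suppose $\Phi$ has at most $s$ nonzeros per column. For $e\in\mathcal I$, the corresponding column $\Psi_e$ of $\Phi A$ has at most $2s$ nonzeros and squared norm at least $1/2$. If $e$ and $e'$ share a label, then $\|\Psi_e-\Psi_{e'}\|_2^2\le3/t$.

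Take $i\le t$ positions $(a_l,b_l)$ with distinct labels and in distinct blocks, and take any signs $\epsilon_l$. The matrix $\sum_l\epsilon_le_{a_l}e_{b_l}^\top$ is the average, over signs $\omega_l$, of the rank-one matrices

$$\Theta_\omega=\Big(\sum_l\omega_l\epsilon_le_{a_l}\Big)\Big(\sum_l\omega_le_{b_l}\Big)^\top.$$

Each of them has $\|A\Theta_\omega\|_2^2=i+i^2/t\le2i$. Hence $\|\sum_l\epsilon_l\Psi_{(a_l,b_l)}\|_2\le\sqrt{3i}$.

Now fix one column $\psi_l$ for each label $l$. For every set $S$ of $i\le t$ labels and all signs,

$$\Big\|\sum_{l\in S}\epsilon_l\psi_l\Big\|_2\le\sqrt{3i}+i\sqrt{3/t}\le\sqrt{12i}.$$

**Part 3: Count the mass.** This step follows Nelson and Nguyen (2013). By the last inequality, the $i$-th largest squared entry in any row of $[\psi_1,\dots,\psi_N]$ is at most $12/i$, for $i\le t$. Summing all squared entries gives

$$\frac N2\le12m(1+\log t)+2sN\cdot\frac{12}t.$$

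The first term is at most $N/4$, so $s\ge t/96$. $\square$

## D Proof of Theorem 4

We may take $\beta=1$. The proof is a chaining argument with adaptive truncation, in the manner of Ossiander (1987). The additional ingredient is that truncated summands are nearly affine, so they can be summed as vectors.

**Part 1: Reduce to sparse signs.** It suffices to treat

$$X=\sum_{j=1}^N\xi_ja_j,\qquad\xi_j=\delta_j\epsilon_j,\tag{9}$$

where the $a_j$ are fixed tensors with $\|a_j\|_F\le1$, the $\delta_j$ are Bernoulli with mean $\rho$, the $\epsilon_j$ are uniform signs, and all these variables are independent.

To see this, let $J=nP^2$ and $\rho=1/J$, and take independent copies $X_{jl}$ of $X_j$ for $l\le J$. For each $j$, some $\xi_{jl}$ is nonzero with probability $1-(1-1/J)^J\ge1/2$. Keeping only the first such term, Jensen's inequality and symmetrization give

$$\mathbb E\Big\|\sum_jX_j\Big\|_{\rm inj}\le4\,\mathbb E\Big\|\sum_{j,l}\xi_{jl}X_{jl}\Big\|_{\rm inj}.$$

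Given the $X_{jl}$, the last sum has the form (9), with $\log N\lesssim\log(np)$. Let $\hat\Sigma$ be its conditional covariance, let $\Sigma$ be the covariance of $G$, and put $\nu=\|\hat\Sigma-\Sigma\|_F$. Then $\hat\Sigma\preceq\Sigma+\nu I$ and $\mathbb E\nu^2\le n/J=P^{-2}$. So the Gaussian tensor with covariance $\hat\Sigma$ has expected injective norm at most $\mathbb E\|G\|_{\rm inj}+\sqrt{\nu P}$, and $\mathbb E\sqrt{\nu P}\le1$. This proves the reduction.

From now on $X$ is given by (9), and $G=\sqrt\rho\sum_jg_ja_j$ with independent standard Gaussians $g_j$. Put $\gamma=\mathbb E\|G\|_{\rm inj}$ and $\Lambda=2+\log(Np)$.

Let $T\subset\mathbb R^p$ be a product of $1/(2D)$-nets of the unit spheres. Then $\log|T|\lesssim p$ and $\|X\|_{\rm inj}\le2\max_{u\in T}|X(u)|$. For $u\in T$, equivalence of Gaussian moments gives

$$\rho\sum_j\|\nabla a_j(u)\|_2^2=\mathbb E\|\nabla G(u)\|_2^2\le D\,\mathbb E\|G\|_{\rm inj}^2\lesssim\gamma^2.\tag{10}$$

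**Part 2: Build the partitions.** Let $i_0$ be the least integer with $2^{i_0}\ge\Lambda$, and let $L>i_0$ be the least integer with $2^L\ge p$. Thus $L\lesssim\Lambda$.

Start from the partitions of Fact 4. At each level $i\ge i_0$, intersect with the partitions of Lemma 3 (Appendix E) for $t=2^{i_0},\dots,2^i$. At level $L$, split into singletons. This gives nested partitions $\mathcal Q_0,\dots,\mathcal Q_L$ with $\log|\mathcal Q_i|\lesssim2^i$.

A cell $Q$ at level $i\ge i_0$ inherits vectors $V_j^Q$ from Lemma 3 with $t=2^i$. Fix a point $u_Q$ in every cell, and let $\Delta_Q$ be the diameter of $Q$ in the Gaussian distance. Every branch $Q_0\supseteq\cdots\supseteq Q_L$ satisfies

$$\sum_i2^{i/2}\Delta_{Q_i}\lesssim\gamma.\tag{11}$$

We will use the following union bound. Suppose $Y_Q\ge0$ and $\|Y_Q\|_{L_{2^i}}\le r_Q$ for all $Q\in\mathcal Q_i$ and $i\ge1$. For large $x$, the probability that some $Y_Q$ exceeds $xr_Q$ is at most $\sum_{i\ge1}(C/x)^{2^i}\lesssim x^{-2}$. Consequently,

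$$\mathbb E\max_{\text{branches}}\sum_iY_{Q_i}\lesssim\max_{\text{branches}}\sum_ir_{Q_i}.\tag{12}$$

**Part 3: Stop the summands with large gradient.** Put $h=C_0(\Lambda^{3/2}+\sqrt{\Lambda\gamma})$, with $C_0$ large in terms of $D$. Say that $j$ *stops* at $Q\in\mathcal Q_i$ if $i\ge i_0$, $\|V_j^Q\|_2>h2^{-i/2}$, and $j$ has not stopped at an ancestor of $Q$. Let $S_Q$ be the set of these $j$. The sets $S_Q$ are deterministic, and they are disjoint along each branch.

By Lemma 3(a), nothing stops at level $i_0$. For $j\in S_Q$ and $u\in Q$, applying (a) to $Q$ and to its parent gives

$$\|V_j^Q\|_2\lesssim h2^{-i/2},\qquad\|V_j^Q\|_2\le2\|\nabla a_j(u)\|_2.$$

Hence, if $j$ has not stopped at a strict ancestor of $Q\in\mathcal Q_i$, Lemma 3(c) gives

$$|a_j(u)-a_j(v)|\lesssim\beta_i:=\sqrt\Lambda\,h\,2^{-i}\qquad(u,v\in Q).\tag{13}$$

For $i<i_0$ this holds trivially, because $\beta_i\ge1$.

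Put $\sigma_Q^2=\rho\sum_{j\in S_Q}\|V_j^Q\|_2^2$. By (10) and the stopping rule,

$$\sum_i\sigma_{Q_i}^2\lesssim\gamma^2\ \text{ on each branch},\qquad\rho|S_Q|\le2^i\sigma_Q^2/h^2.\tag{14}$$

Let $W_Q=\sum_{j\in S_Q}\xi_jV_j^Q$. On the branch ending at $u$, telescope each $a_j$ until it stops. This gives $X(u)=X(u_{Q_0})+\mathrm I+\mathrm{II}+\mathrm{III}$, where

$$\begin{aligned}
\mathrm I&=\sum_{i\ge1}\ \sum_{j\notin S_{Q_0}\cup\cdots\cup S_{Q_{i-1}}}\xi_j\big(a_j(u_{Q_i})-a_j(u_{Q_{i-1}})\big),\\
\mathrm{II}&=\sum_i\sum_{j\in S_{Q_i}}\xi_j\big(a_j(u)-a_j(u_{Q_i})-\langle V_j^{Q_i},u-u_{Q_i}\rangle\big),\\
\mathrm{III}&=\sum_i\langle W_{Q_i},u-u_{Q_i}\rangle.
\end{aligned}$$

Comparing variances shows that $\mathbb E|X(u_{Q_0})|\lesssim\gamma$.

**Part 4: Bound I and II.** By (13) and Fact 2, the $i$-th term of I has $L_{2^i}$ norm $\lesssim2^{i/2}\Delta_{Q_{i-1}}+2^i\beta_i$. So (11) and (12) give

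$$\mathbb E\max_u|\mathrm I|\lesssim\gamma+\Lambda^{3/2}h.$$

By Lemma 3(b), the $i$-th term of II is at most a constant times $\Lambda2^{-i}\sum_{j\in S_{Q_i}}\delta_j$ in absolute value. This has $L_{2^i}$ norm $\lesssim\Lambda2^{-i}(\rho|S_{Q_i}|+2^i)$. So (12) and (14) give

$$\mathbb E\max_u|\mathrm{II}|\lesssim\Lambda\gamma^2/h^2+\Lambda^2\lesssim\gamma+\Lambda^2.$$

**Part 5: Bound III.** Bounding the terms separately would lose a factor $\sqrt L$. We instead approximate the $W_Q$ by vectors that are orthogonal along every branch.

Let $K_Q$ be the convex hull of $\pm(Q-u_Q)$, and put $\|w\|_Q=\max_{x\in K_Q}\langle w,x\rangle\lesssim\|w\|_2$. For $Q\in\mathcal Q_i$ and $x\in K_Q$, Lemma 3(b), (13) and (14) give

$$\max_{j\in S_Q}|\langle V_j^Q,x\rangle|\lesssim\beta_i,\qquad\Big(\rho\sum_{j\in S_Q}\langle V_j^Q,x\rangle^2\Big)^{1/2}\lesssim v_Q:=\Delta_Q+\frac{\Lambda\sigma_Q}{2^{i/2}h}.\tag{15}$$

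Define random vectors $w_Q$ from the root downwards. Let $H_Q$ be the span of $u_Q$ and of the vectors $w_{Q'}$ at the strict ancestors $Q'$ of $Q$. Set

$$\mathcal W_Q=\{w\perp H_Q:\|w\|_2\le4\sigma_Q\},\qquad f_Q=\min_{w\in\mathcal W_Q}\|W_Q-w\|_Q,$$

and let $w_Q$ be the minimizer of least Euclidean norm. At levels $i\le i_0$ we have $w_Q=0$ and $f_Q=0$. Orthogonality and (14) give

$$|\mathrm{III}|\le\Big|\Big\langle\sum_iw_{Q_i},u\Big\rangle\Big|+\sum_if_{Q_i}\lesssim\gamma+\sum_{i>i_0}f_{Q_i}.\tag{16}$$

Fix $Q\in\mathcal Q_i$ with $i>i_0$, and put $q=2^i$. Condition on the $\xi_j$ with $j\notin S_Q$. This fixes $H_Q$, which depends only on indices that stopped at strict ancestors.

We first bound a median of $f_Q$. The covariance $\Sigma_Q$ of $W_Q$ has trace $\sigma_Q^2$. Let $\Pi$ project onto its top $\min\{q,\mathrm{rank}\,\Sigma_Q\}$ eigenvectors, so that the remaining eigenvalues are at most $\sigma_Q^2/q$. Consider $w=\mathcal P_{H_Q}^\perp\Pi^\perp W_Q$. It lies in $\mathcal W_Q$ with probability at least $15/16$, and

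$$W_Q-w=\Pi W_Q+\mathcal P_{H_Q}\Pi^\perp W_Q.$$

Taking the inverse on the range of $\Pi$, we have $\langle\Pi W_Q,x\rangle\le\|\Sigma_Q^{-1/2}\Pi W_Q\|_2\|\Sigma_Q^{1/2}x\|_2$. With (15) and $\dim H_Q\le L+1$, this gives

$$\mathbb E\|\Pi W_Q\|_Q^2\lesssim qv_Q^2,\qquad\mathbb E\|\mathcal P_{H_Q}\Pi^\perp W_Q\|_2^2\lesssim\Lambda\sigma_Q^2/q.$$

By Markov's inequality, a median of $f_Q$ is $\lesssim\sqrt q\,v_Q+\sigma_Q\sqrt{\Lambda/q}$.

Next we bound the fluctuations. By the minimax theorem,

$$f_Q=\max_{x\in K_Q}\Big(\langle W_Q,x\rangle-\max_{w\in\mathcal W_Q}\langle w,x\rangle\Big).$$

If $x$ attains this maximum, resampling $\xi_j$ lowers $f_Q$ by at most $|\xi_j-\xi'_j|\,|\langle V_j^Q,x\rangle|$. Hence, in Fact 5,

$$V^+\lesssim v_Q^2+U,\qquad U=\max_{x\in K_Q}\sum_{j\in S_Q}\delta_j\langle V_j^Q,x\rangle^2.$$

By symmetrization, contraction and (15), the centered version of the process defining $U$ has expected absolute supremum $\lesssim\beta_i\,\mathbb E\|W_Q\|_Q\lesssim\beta_i\sigma_Q$. Its summands are $\lesssim\beta_i^2$ and its variance is $\lesssim\beta_i^2v_Q^2$. Fact 2 then gives

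$$\|U\|_{L_q}\lesssim v_Q^2+\beta_i\sigma_Q+q\beta_i^2.$$

A mean and a median differ by at most one standard deviation. Fact 5 therefore yields

$$\begin{aligned}\|f_Q\|_{L_q}&\lesssim\sqrt q\,v_Q+\sigma_Q\sqrt{\Lambda/q}+\sqrt{q\beta_i\sigma_Q}+q\beta_i\\&\lesssim2^{i/2}\Delta_Q+\sigma_Q\sqrt{\Lambda2^{-i}}+\frac{\sigma_Q}{\sqrt\Lambda}+\Lambda h.\end{aligned}$$

The second line uses $q\beta_i=\sqrt\Lambda\,h$, the bound $h\ge\Lambda^{3/2}$, and the arithmetic–geometric mean inequality. The bound is deterministic, so it also holds without the conditioning.

Along any branch, each of the first three terms sums to $O(\gamma)$. This follows from (11), (14), $2^{i_0}\ge\Lambda$, and Cauchy–Schwarz with $L\lesssim\Lambda$. Thus (12) and (16) give $\mathbb E\max_u|\mathrm{III}|\lesssim\gamma+\Lambda^2h$.

Combining the estimates,

$$\mathbb E\|X\|_{\rm inj}\lesssim\gamma+\Lambda^2h\lesssim\gamma+\Lambda^{7/2}+\Lambda^{5/2}\sqrt\gamma\lesssim\gamma+\Lambda^5.\qquad\square$$

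## E Intermediate Results

*Proof of Lemma 1.* After each complete update, $M=\Pi^\perp M\,\Pi'^\perp$ and $\|M\|_{\rm op}\le\eta$. It follows that the pinned vectors $x$ are orthonormal, as are the pinned vectors $x'$, and that every deleted singular value lies in $(\eta,2\eta]$.

Consider the potential $\Psi=2\langle M,H\rangle-\|M\|_F^2$, which starts at zero. Step (U1) increases it by

$$2\eta\langle B,\Delta\rangle-\eta^2\|\Pi^\perp B\,\Pi'^\perp\|_F^2\ge\eta^2.$$

Deleting $\sigma xx'^\top$ changes it by $\sigma^2-2\sigma x^\top Hx'\ge\eta^2-4\eta|x^\top Hx'|$. By orthonormality, the sum of $|x^\top Hx'|$ over all pinned pairs is at most $\|H\|_*$. Finally, $\Psi\le2\eta\|H\|_*$ after each complete update. Hence

$$\eta^2(\#\text{updates}+\#\text{pinned pairs})-4\eta\|H\|_*\le2\eta\|H\|_*.\qquad\square$$

**Lemma 2.** Let $q\ge1$. Suppose that $T\subset\mathbb R^n$ and $T'\subset\mathbb R^m$ each lie in the Euclidean unit ball and in a union of at most $e^q$ subspaces of dimension at most $\ell$. If $\|x\|_\infty\le a$ on $T$, then a block SJLT satisfies

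$$\mathbb E\sup_{x\in T,\,z\in T'}|\langle z,\Phi x\rangle|\lesssim\sqrt{\frac{\ell\log(2\ell)+q}m}+\frac{\log(2\ell)+qa}{\sqrt s}.$$

*Proof.* Fix one subspace on each side, with orthonormal bases $U$ in $\mathbb R^m$ and $W$ in $\mathbb R^n$. Let $S$ be the supremum over the parts of $T$ and $T'$ in these subspaces. Then $S\le\|U^\top\Phi W\|_{\rm op}$.

The matrix $U^\top\Phi W$ is a sum of $ns$ independent centered matrices of norm at most $s^{-1/2}$. Its two variance matrices are $(\mathrm{rank}\,W/m)I$ and $(\mathrm{rank}\,U/m)I$. By Fact 3,

$$\mathbb ES\lesssim\sqrt{\ell\log(2\ell)/m}+\log(2\ell)/\sqrt s.$$

For fixed $x$ and $z$, the sum $\langle z,\Phi x\rangle$ has variance at most $1/m$ and summands bounded by $a/\sqrt s$. By Fact 2, $\|S\|_{L_q}\lesssim\mathbb ES+\sqrt{q/m}+qa/\sqrt s$. The expected maximum over at most $e^{2q}$ pairs of subspaces is at most $e^2$ times this bound. $\square$

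The last lemma uses the Gaussian shift argument of Latała (2006), which also underlies Aden-Ali (2025). We keep the linear term of the expansion, so the error is of second order.

**Lemma 3.** Let $a_j$, $T$ and $\Lambda$ be as in Appendix D, and let $t\ge\Lambda$. There is a partition of $T$ into $e^{O(t)}$ cells $Q$, together with vectors $V_j^Q\in\mathbb R^p$, such that for all $j$ and all $u,v\in Q$:

(a) $\|V_j^Q-\nabla a_j(u)\|_2\lesssim\sqrt{\Lambda/t}$;

(b) $|a_j(u)-a_j(v)-\langle V_j^Q,u-v\rangle|\lesssim\Lambda/t$;

(c) $|a_j(u)-a_j(v)|\lesssim\sqrt{\Lambda/t}\,\|V_j^Q\|_2+\Lambda/t$.

*Proof.* Fix $u\in T$, and let $x=u+g/\sqrt t$ with $g$ standard Gaussian in $\mathbb R^p$. For $a=a_j$, expand

$$a(x)=\sum_{l=0}^Dt^{-l/2}\phi_l(g),$$

where $\phi_l$ is multilinear and homogeneous of degree $l$. We have $\phi_0=a(u)$ and $\phi_1=\langle\nabla a(u),g\rangle$. Contraction with a unit vector does not increase the Frobenius norm, so $\mathbb E\phi_l^2\lesssim1$ and $\mathbb E\|\nabla\phi_l\|_2^2=l\,\mathbb E\phi_l^2\lesssim1$. Differentiation and Euler's identity give

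$$\begin{aligned}\nabla a(x)-\nabla a(u)&=\sum_{l\ge2}t^{-(l-1)/2}\nabla\phi_l(g),\\a(u)-a(x)-\langle\nabla a(x),u-x\rangle&=\sum_{l\ge2}(l-1)t^{-l/2}\phi_l(g).\end{aligned}$$

By Gaussian hypercontractivity, a polynomial of degree $l$ with scalar or Euclidean values has $L_\Lambda$ norm at most $\Lambda^{l/2}$ times its $L_2$ norm. Use Markov's inequality, a union bound over $j$, and $\Lambda/t\le1$. With probability at least $1/2$, for all $j$,

$$\begin{aligned}
\|\nabla a_j(x)-\nabla a_j(u)\|_2&\lesssim\sqrt{\Lambda/t},\\
|a_j(u)-a_j(x)-\langle\nabla a_j(x),u-x\rangle|&\lesssim\Lambda/t,\\
|a_j(u)-a_j(x)|&\lesssim\sqrt{\Lambda/t}\,\|\nabla a_j(u)\|_2+\Lambda/t.
\end{aligned}$$

Call such an $x$ *good for* $u$.

The density of $N(u,I/t)$ with respect to $N(0,I/t)$ has second moment $e^{t\|u\|_2^2}=e^{Dt}$. By Cauchy–Schwarz, a sample from $N(0,I/t)$ is good for $u$ with probability at least $e^{-Dt}/4$. So some list of $\lceil4e^{Dt}\log(e|T|)\rceil=e^{O(t)}$ points contains a good point for every $u\in T$.

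Group the elements of $T$ by their first good point $x$ in the list, and set $V_j^Q=\nabla a_j(x)$. The first inequality above is (a). The other two, applied to both $u$ and $v$, give (b) and, together with (a), give (c). $\square$
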